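# An Approximation Scheme for Multi-Armed Bandits with Multiple Servers and Switching Delays

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The multi-armed bandit problem is considered when several servers work in parallel and every move of a server requires a machine-dependent setup time. The machines are arbitrary finite terminating Markov chains with nonnegative rewards. The criterion is expected holding cost, discounted or not; under discounting it measures the reward lost by waiting. It is shown that, for every fixed $\varepsilon>0$, a policy within a factor $1+\varepsilon$ of the optimal adaptive policy can be computed and executed in polynomial time. The numbers of machines, servers, and states are all part of the input.**

**The proof shows that, on each time scale, only a bounded number of machines need to be controlled jointly in each team of servers. Every other machine can follow stopping rules of its own until its state makes it important.**

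## I. Introduction

In the multi-armed bandit problem a server divides its time among independent machines, each of which evolves and yields rewards only while it is operated. When there is one server and it moves instantaneously, it is optimal to operate a machine of largest Gittins index [2]. Both conditions are essential, and manufacturing and computing systems commonly violate both.

With switching penalties, no index rule is optimal in general [3], although one is optimal for a single server attending parallel queues without arrivals [4]. Asawa and Teneketzis [1] introduced switching cost and switching delay indexes and studied the structure of optimal single-server policies. They also considered several servers [1, Section IV-B]. There, an example with three deterministic machines shows that it can be wrong even to operate each machine until its index is achieved. They left open how to find good allocation strategies.

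For several servers, sufficient conditions for the optimality of the index rule appear in [5], and index-based policies whose additive error vanishes with the discount rate appear in [6]. Constant fractions of the optimal finite-horizon reward are obtained for various bandit models in [7]–[9], and constant factors for a single-server search problem with switching costs in [10].

For holding costs, the closest result is the factor 2 of Megow and Vredeveld [11]. It allows several servers and release dates, but each machine is a single stochastic job and there are no setups. Deterministic job families with setups are treated for one server in [12]. Approximation schemes are known for related deterministic problems [13], [14]. For nonpreemptive two-point jobs there are schemes that need boundedly many job sizes [15] or quasi-polynomial time [16]. To our knowledge, no approximation scheme has been published for Markovian bandits with several servers.

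This paper contributes i) a polynomial-time approximation scheme for the holding cost of Markovian bandits with any number of servers and machine-dependent switching delays, and ii) an explicit policy, built from the switching delay index of [1], that is within a factor 6 of optimal and is used inside the scheme.

The main difficulty is that the importance of a Markovian machine is not known in advance. A machine of negligible value can turn into the most valuable one, so the usual division into a few large items and many small ones does not persist. We separate the two classes by a gap and treat crossings of the gap as rare events. We then show that coordination among the small machines is almost worthless.

Several ingredients are borrowed. Randomly shifted geometric time windows come from minimum latency problems [14], and random assignment to servers is standard in scheduling; see [11]. Rounded types and the aggregation of rare events are used in [17] and [18]. Staying ahead of a simulated policy is central to [15]. The martingale inequality in Lemma 3.4 is of the kind used for information relaxations [19].

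Section II formulates the problem and reduces it to a finite horizon and a bounded number of servers. Section III solves the reduced problem. Section IV states the main theorem and its consequences, and Section V concludes.

## II. The Multiserver Bandit Problem with Switching Delays

### A. Problem Formulation

There are $N$ independent machines and $m\le N$ identical servers. The machines have disjoint finite state spaces, so one substochastic matrix $P$ describes all of them. An operation of a machine in state $x$ takes one period and yields reward $r(x)$. It moves the machine to state $y$ with probability $P(x,y)$ and *clears* it with the remaining probability. Every function of the state is zero at a cleared machine. Machines that are not operated are frozen. We assume the following.

A1) $P^n\to0$ as $n\to\infty$.

A2) $r\ge0$.

The *holding cost* of a machine is the expected reward it has yet to deliver, $h=\sum_{n\ge0}P^nr$. Equivalently, $h$ is any nonnegative function with $Ph\le h$, and $r=h-Ph$. An operation may raise the holding cost by any amount, provided that it does not do so on average.

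All servers are initially free. A server may move to any machine $i$ at which no other server is stationed. It then spends $D_i\ge0$ periods on a setup, which cannot be interrupted. After that it may operate the machine or wait in each period, for as long as it stays. The time from the move to the departure is a *visit*. Every visit requires a new setup.

Policies may be randomized and may use the entire past. Let $W^\pi(t)=E\sum_i h(x_i(t))$, where $x_i(t)$ is the state of machine $i$ at the start of period $t$ under policy $\pi$. For a given $0<\beta\le1$, the problem is to minimize

$$J(\pi)=\sum_{t=0}^\infty\beta^tW^\pi(t).\tag{2.1}$$

Let $\pi^*$ be optimal, and write $J^*=J(\pi^*)$ and $W^*=W^{\pi^*}$.

The data are rational, and the delays are written in unary. A policy is *polynomial-time* if, given access to its own records, it determines the actions of period $t$ in expected time polynomial in the input length and $\log(t+2)$.

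It is convenient to draw the path $X_i(0),X_i(1),\dots$ of each machine in advance. By the Markov property, $W^\pi(t)$ is the expected total reward of the operations not performed before period $t$. Hence $W^\pi$ is nonincreasing, and

$$J(\pi)=E\sum_{i,n}r(X_i(n))\,\kappa(C_{i,n}),\qquad \kappa(t)=\sum_{t'<t}\beta^{t'},\tag{2.2}$$

where $C_{i,n}\le\infty$ is the time at which the operation from $X_i(n)$ is completed.

One policy will often *imitate* another policy $\pi$, possibly with delays. The imitator may perform operations before $\pi$ asks for them. It records their outcomes and shows them to $\pi$ only on request. A machine that the imitator does not serve is replaced by a simulated copy. Since $r\ge0$, performing an operation early never increases the cost.

### B. Analysis

We begin with a policy that is optimal up to a constant factor.

*Lemma 2.1:* There is a polynomial-time policy $\pi^0$ with $J(\pi^0)\le6J^*$.

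*Proof:* Assign the machines to the servers uniformly and independently. Give each server the following relaxed problem. It serves only its own machines and has no delays, but machine $i$ must receive $D_i$ dummy operations of zero reward before its first true operation. This is a classical bandit problem, so it is optimal to operate an uncleared machine of largest Gittins index [2]; for $\beta=1$ see also [20]. The indexes are computable in polynomial time [21]. The index of an untouched machine is the switching delay index [1, (4.7)].

The optimal relaxed costs add up to at most $2J^*$ on average. Indeed, a server can imitate $\pi^*$ by devoting one period to each period that $\pi^*$ spends visiting one of its machines. Condition on the run of $\pi^*$ and on the server of machine $i$. An operation of machine $i$ that $\pi^*$ completes at time $t$ is then completed by time $t+Y$, where $EY\le mt/m=t$. The function $\kappa$ has an increasing concave extension with $\kappa(0)=0$, so $E\kappa(t+Y)\le2\kappa(t)$. The claim follows from (2.2).

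Under $\pi^0$, each server follows its index rule and spends one period on each relaxed period. When the rule asks for a true operation of machine $i$ that has not been performed, the server first executes a *batch*. That is, it sets up the machine, performs $D_i+1$ operations or clears it, and leaves.

If the rule has spent $D_i+n$ periods on machine $i$, the batches for that machine have taken at most

$$\left\lceil\frac{n}{D_i+1}\right\rceil(2D_i+1)\le2(D_i+n)\tag{2.3}$$

periods. Completion times are therefore at most tripled, and $\kappa(3t)\le3\kappa(t)$. □

Next we define the *finite-horizon problem*. The machines start in given states with total holding cost $H$, and all servers are free. For a horizon $T$ and weights $0\le w(t)\le1$, the objective is to minimize $\sum_{t<T}w(t)W^\pi(t)$. We need only weights equal to $\beta^t/3$ before some time and to $\beta^t$ from that time on.

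An *$\eta$-solver* is a policy whose cost is at most the minimum plus $\eta TH$ and whose computation per period is polynomial in the input length and $\log T$. Setups that cannot be followed by an operation before $T$ are always omitted. Thus all servers can be freed at time $T$.

The finite-horizon problem is equivalent to maximizing

$$V(\pi)=E\sum g(t)r(x),\qquad g(t)=\frac1T\sum_{t<t'<T}w(t'),\tag{2.4}$$

where the first sum is over all operations, with state $x$ and period $t$. The permitted error in $V$ is $\eta H$. Note that $0\le g(t)-g(t+1)\le1/T$ and that $g(t)=0$ for $t\ge T$.

*Lemma 2.2:* Let $q\ge3$ be an integer and $\eta=2^{-q}/(3q)$. An $\eta$-solver yields a polynomial-time policy $\pi$ with $J(\pi)\le(1+29/q)J^*$.

*Proof:* Choose $j$ uniformly from $\{1,\dots,q\}$, and put $t_l=2^{ql+j}$ for $l\ge0$. During $[t_l,2t_l)$, policy $\pi$ imitates the first $t_l$ periods of $\pi^0$ from the original initial state, using recorded outcomes where they exist. The remaining intervals $[0,t_0)$ and $[2t_l,t_{l+1})$ are called *stages*. In the stage that ends at $t_l$, it runs the solver from the current state, with weights proportional to

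$$\bar w(t)=\begin{cases}\beta^t,&t<t_l/2,\\3\beta^t,&t_l/2\le t<t_l.\end{cases}$$

Since $\beta^tW^\pi(t)$ is nonincreasing, the cost of $[t_l,2t_l)$ is at most twice that of $[t_l/2,t_l)$. Thus $J(\pi)$ is at most the sum of the $\bar w$-weighted costs of the stages.

Write $W^0=W^{\pi^0}$ and $e_l=t_l\beta^{t_l}W^0(t_l)$. In the stage $[2t_l,t_{l+1})$, compare the solver with the policy that imitates $\pi^*$ from the original initial state. Its expected holding cost at time $t$ is at most both $W^0(t_l)$ and $W^*(t-2t_l)$. Use the first bound for $t<3t_l$ and the second afterwards. The weighted cost is then at most

$$e_l+\sum_{t_l\le t<t_{l+1}}\beta^tW^*(t)+2\sum_{t_{l+1}/4\le t<t_{l+1}}\beta^tW^*(t).$$

The expected error of the solver is at most $3\beta^{2t_l}\eta t_{l+1}W^0(t_l)\le e_l$. In the first stage we compare with $\pi^*$ itself, and the error is at most $3\eta t_0W^*(0)\le J^*/q$. Hence, given $j$, the cost is at most

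$$\left(1+\frac1q\right)J^*+2\sum_l\sum_{t_l/4\le t<t_l}\beta^tW^*(t)+2\sum_le_l.$$

A given $t$ belongs to some $[t_l/4,t_l)$ with probability at most $2/q$, and to some $[t_l/2,t_l)$ with probability at most $1/q$. Also $e_l\le2\sum_{t_l/2\le t<t_l}\beta^tW^0(t)$. Averaging over $j$ gives $J(\pi)\le(1+5/q)J^*+4J(\pi^0)/q$, and Lemma 2.1 applies. □

Only a bounded number of servers need to cooperate.

*Lemma 2.3:* Suppose that an $\eta$-solver exists for every fixed $m$ and $\eta$. Then, for every $\eta$, there is an $\eta$-solver for which $m$ is part of the input.

*Proof:* Assume $\eta<1$ and let $\delta=\eta/8$. By the Chernoff bound, there is an integer $\mu\ge1/\delta$ such that every binomial variable of mean at most $(1-\delta)\mu$ reaches $\mu-1$ with probability at most $\delta/\mu$.

Only $m>(\mu+1)/\delta$ needs attention. Form $\lfloor m/(\mu+1)\rfloor$ teams of $\mu+1$ servers. Independently send each machine to at most one team, choosing each team with probability $p=(1-\delta)\mu/m$. A machine is left out with probability at most $3\delta$. Every team runs a $\delta$-solver on its own machines, for a total error of at most $\delta H$.

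It remains to show that the optimal values of the teams add up, on average, to within $7\delta H$ of the maximum of $V$. Let each team imitate a maximizing policy. Call a visit *crowded* if, in its first period, at least $\mu$ other machines of the team are being visited. The uncrowded visits need only $\mu$ servers. The last server supplies the operations of crowded visits in batches while the others wait. By (2.3), the waiting time is at most twice the total length of the crowded visits within the horizon.

Condition on the run of the imitated policy and on the team of machine $i$. The expected waiting time of this team is at most

$$2(T+pmT)\,\delta/\mu\le4\delta T.$$

Waiting therefore loses at most $4\delta H$ in (2.4). The machines left out lose at most $3\delta H$. □

## III. The Finite-Horizon Problem with a Fixed Number of Servers

### A. Problem Formulation

Throughout this section $m$ and $\eta<1$ are fixed, and rewards are scaled so that $H=1$.

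A *$K$-bounded problem* has machines, servers, and a horizon as before. An operation in state $x$ and period $t$ earns $\rho(x,t)$, and the expected total reward is to be maximized. In addition, there is a function $c$ such that, with $s=\sum_nP^nc$, the following hold.

B1) $c\ge1/T$, $\ s\le K$, and $\sum_i[s(X_i(0))+D_i/T]\le K$.

B2) $0\le\rho(x,t)-\rho(x,t+1)\le c(x)/T$, and $\rho(x,t)=0$ for $t\ge T$.

In particular, $0\le\rho\le c$. We call $s(x)$ the *size* of state $x$. It bounds both the expected remaining reward and the expected remaining work as a fraction of $T$.

*Lemma 3.1:* Let $K=(1+m/\eta)/\eta$. There is a $K$-bounded problem whose optimal value is at least $\max_\pi V(\pi)-\eta$. Every policy for it can be converted into a policy for (2.4) with a loss of at most $\eta$.

*Proof:* Let $\lambda=\eta/(mT)$ and

$$\varphi(x)=\max_{\tau\ge0}E_x\sum_{n<\tau}[r(X(n))-\lambda],$$

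where $\tau$ ranges over stopping times. Keep machine $i$ only if $\varphi(X_i(0))>\lambda D_i$. Call a state *rich* if $h>1/\eta$. Regard a machine as cleared as soon as it leaves the set of states that are not rich and have $\varphi>0$. Define

$$\rho(x,t)=g(t)r(x)+\sum_{y\text{ rich}}P(x,y)\sum_{n\ge0}g(t+1+n)P^nr(y),$$

$$c(x)=\frac1T+r(x)+\sum_{y\text{ rich}}P(x,y)h(y).$$

Then B2) holds. The exit time $\tau$ from $\{\varphi>0\}$ attains $\varphi$, so $\lambda E_x\tau\le h(x)-\varphi(x)$. Moreover, $s(x)\le h(x)+E_x\tau/T$. Hence $s\le(1+m/\eta)h$, and every machine that is kept satisfies

$$s(X_i(0))+D_i/T\le(1+m/\eta)h(X_i(0)).$$

This proves B1).

Now imitate any original policy in the new problem. Operations that follow entry into a rich state earn no more than $\rho$ credits for them. The other operations that are lost take place on discarded machines or after a state with $\varphi=0$ has been reached.

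Given the other paths and the randomization of the policy, the number of operations of a machine before $T$ is a stopping time of its path. By the definition of $\varphi$, the expected reward of the lost operations is thus at most $\lambda$ times the expected number of periods spent on them, counting one setup for each discarded machine that is operated. This is at most $\lambda mT=\eta$.

Conversely, follow a policy for the new problem until some machines enter rich states, and from then on operate those machines in every period. Machine $i$ loses nothing unless the path of another machine contains a rich state. That event is independent of the path of machine $i$. It has probability at most $\eta$, by the maximal inequality for the supermartingales $h(X_j(n))$. The total loss is at most $\eta\sum_ih(X_i(0))=\eta$. □

From now on we work with a $K$-bounded problem. Its transition matrix is again denoted by $P$, and its optimal value by $V^*$.

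Let $Z_i=\sum_nc(X_i(n))$ and $Z=\sum_iZ_i$. Then

$$EZ_i^2\le2E\sum_nc(X_i(n))\,s(X_i(n))\le2Ks(X_i(0)),$$

so $EZ^2\le3K^2$. Suppose that an imitation postpones every operation by at most a random time $\Delta$ and breaks down with probability $p$. By B2) and the Cauchy–Schwarz inequality, its expected loss is at most

$$2K\sqrt{p+E\Delta/T}.\tag{3.1}$$

### B. Analysis

Fix a small $\delta>0$. To every $\sigma\in(0,1]$ attach the numbers

$$k=\left\lceil\frac K{\sigma\delta}\right\rceil,\quad \gamma=\frac\delta k,\quad M=\left\lceil\frac k\delta\right\rceil,\quad R=\left\lceil\frac{2(6m+2K+2K/\gamma)}{\sigma\delta}\right\rceil,\quad \xi=\frac\delta{kRM}.$$

Below, $A$ denotes any constant depending only on $m,K,\delta,\sigma$, and $O(\cdot)$ hides absolute constants. We next choose $\alpha>0$ sufficiently small in terms of $m,K,\delta,\sigma$. Finally we choose $\sigma'=f(\sigma)<\sigma/2$ sufficiently small in terms of all of these. None of these choices depends on the machines or on $T$.

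Put $\sigma_0=1$ and $\sigma_{j+1}=f(\sigma_j)$.

*Lemma 3.2:* For some $j\le3K/\delta$, the interval $[\sigma',\sigma)=[\sigma_{j+1},\sigma_j)$ has the following properties.

i) The machines for which $s(X_i(0))$ or $D_i/T$ lies in this interval have total initial size at most $\delta$.

ii) The expected sum of $c(X_i(n))$, over all $(i,n)$ for which $\max_{l\le n}s(X_i(l))$ lies in this interval, is at most $\delta$.

*Proof:* The intervals are disjoint. Summed over $j$, the quantities in i) and ii) are at most $2K$ and $K$, respectively. □

Fix this interval and discard the machines in i), at a loss of at most $\delta$. A remaining machine is *small* if $s(X_i(0))<\sigma'$ and $D_i<\sigma'T$. Otherwise it is *large*. A large machine is *slow* if $D_i\ge\sigma T$. Every machine that is not slow has $D_i<\sigma'T$.

A *step* of a small machine begins with one operation. If the size is then at least $\sigma'$, the step continues with *extra operations* until the machine is cleared or its size is at least $\sigma$. In the latter case the machine is *promoted* and is large from then on. By Lemma 3.2, the extra operations have expected reward at most $\delta$ and expected number at most $\delta T$. Since size is a supermartingale, the expected number of machines that are ever large is at most $K/\sigma$.

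Let $B(x,z)$ be the probability that a step from $x$ ends in a promotion at state $z$, and let $b(x)=\sum_zB(x,z)$. Given that there is no promotion, a step follows the substochastic matrix

$$Q(x,y)=\frac{P(x,y)}{1-b(x)},\qquad s(x),s(y)<\sigma'.$$

The supermartingale property gives $s\ge c+(1-b)Qs+\sigma b$. Therefore

$$b\le\sigma'/\sigma\le\gamma/2,\qquad s-Qs\ge c+\sigma b/2.\tag{3.2}$$

Assume that $T\ge RM$; shorter horizons are treated in Theorem 3.1. Put $u=\lceil T/(RM)\rceil$ and $\ell=Mu$, so that $T/R\le\ell\le2T/R$. A *block* consists of $u$ consecutive operations of a large machine.

We replace the states of large machines by *types*. All states, including the cleared state, have the same $0$-type. For $1\le n\le RM$, the $n$-type of $x$ lists the following.

- For each $j<R$, the reward $E_x\sum_{l<u}\rho(X(l),j\ell)$, rounded down to a multiple of $\xi$.
- For each $(n-1)$-type, the probability that $X(u)$ has that type, rounded down to a multiple of $\xi/N_{n-1}$. Here $N_{n-1}$ is the number of possible $(n-1)$-types.

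A rounding error of up to two multiples is allowed. The number of possible types is at most $A$. Let $B(x,\theta)$ be the sum of $B(x,z)$ over the states $z$ of $RM$-type $\theta$.

We now define an auxiliary control problem, the *round problem*. Large machines start with their $RM$-types. Each round $j=0,\dots,R-1$ has four parts.

1) The controller *holds* a set of at most $m$ slow machines, leaving $m'$ servers. A machine that becomes held must remain held for $\lceil D_i/\ell\rceil$ rounds, or until the end. After these rounds it is *ready* for as long as it remains held.

2) The controller performs steps on small machines, one at a time, and observes the results. These machines move according to $Q$. A step from $x$ earns $\rho(x,j\ell)$. Let $a(\theta)$ be the sum of $B(x,\theta)$ over the steps of the round. Let $LT$ be the number of steps plus the sum of $D_i$ over the machines stepped.

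3) The controller assigns at most $M$ blocks to each large machine, and none to a slow machine that is not ready. Each block earns the reward listed for round $j$ in the current type, and the next type is drawn with the listed probabilities. With the missing probability, which is at most $2\xi$, the process ends.

4) At most one new large machine appears. It has type $\theta$ with probability $a(\theta)$ and is not slow. No small machine is removed. The process ends if there are more than $k$ large machines.

If $n$ blocks are assigned to machines that are not slow, the controller must respect

$$\sum_\theta a(\theta)\le\gamma,\qquad L+\frac{nu}T\le\frac{m'(1+2\delta)\ell}T.\tag{3.3}$$

Let $\Gamma^*$ be the optimal value of the round problem.

*Lemma 3.3:* $\Gamma^*\ge V^*-O(K\sqrt\delta)$.

*Proof:* We let the controller imitate an optimal policy $\pi$. Discarded machines are simulated privately. So are the extra operations within a step, which are drawn conditionally on the result of the step and shown to $\pi$ on request. Their rewards, at most $2\delta$ in total, are given up.

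*i) Segments.* List the operations of each period of $\pi$ in a fixed order. Divide the run into *segments* by ending a segment:

- a) at each multiple of $\ell$;
- b) whenever a visit to a slow machine starts, completes its setup, or ends;
- c) after a step that promotes a machine;
- d) after a step that raises the sum of $b$ over the segment above $\gamma/2$.

Here a step is located at its first operation. Each segment is imitated in one round, in which the slow machines being visited are held. The setup of a slow machine meets at least $\lceil D_i/\ell\rceil$ segments, so rule 1) is respected.

*ii) Large machines.* The controller privately maintains a path for each large machine. After a block it draws the $u$ transitions conditionally on the new type. The listed probabilities do not exceed the true ones. Hence this path can be coupled with a true path until the process ends.

The controller keeps each path at least $\ell$ operations ahead of $\pi$. To create this lead, it inserts a round in which the held set is unchanged and only that machine is served, with $M$ blocks. For a slow machine this is done when its first setup is complete. For another large machine it is done at the start, or immediately after its promotion. In both of the latter cases $m'\ge1$.

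*iii) Small machines.* The controller makes a trial run of $\pi$ through the next segment, as though no promotion occurred. The lead supplies all outcomes needed from large machines. For a step of a small machine it uses a recorded $Q$-transition if one is available, and otherwise performs a *fresh* step. It then preserves the lead by giving $\lceil n_i/u\rceil\le M$ blocks to each large machine operated $n_i$ times in the trial.

Let the steps of the trial start from $x_1,\dots,x_n$. By (3.2) and d), $\sum_lb(x_l)\le\gamma$. Using the result of part 4) and private randomization, the controller selects at most one pair $(l,z)$, with probability exactly

$$p(l,z)=B(x_l,z)\prod_{l'<l}(1-b(x_{l'})).$$

For fresh steps it does so only when a machine of the type of $z$ has appeared. This is possible because $p(l,z)\le B(x_l,z)$. For recorded steps it does so only when no machine has appeared, which is possible because $\gamma\le1/2$.

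If $(l,z)$ is selected, the segment is cut at step $l$, and that step is declared a promotion at $z$. The later $Q$-transitions of the trial are recorded and hidden from $\pi$. The selection probabilities involve only the steps up to the cut. Consequently, in the history shown to $\pi$, an ordinary step has probability $(1-b(x))Q(x,y)=P(x,y)$ and a promotion has probability $B(x,z)$. This history has the correct law.

*iv) Feasibility.* The first constraint in (3.3) has been checked. A trial meets at most $\ell$ periods, in which $m'$ servers are not at slow machines. If $m'=0$, there is no work to count. Otherwise the operations and setups within these periods take at most $m'\ell$.

Rounding up to blocks adds at most $ku\le\delta\ell$. At most $m$ of the small machines stepped began their setups before the segment, and these add at most $m\sigma'T\le\delta\ell$. Thus (3.3) holds.

*v) Losses.* The imitation can break down in four ways.

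- More than $k$ machines become large. This has probability at most $\delta$.
- A block ends the process. This has probability at most $2kRM\xi=2\delta$.
- A recorded step is selected. Each use of a recorded step can be charged to the last cut that left it behind. There are at most $k$ such cuts, and each leaves steps of total $b$ at most $\gamma$. The probability is at most $k\gamma=\delta$.
- A machine appears but nothing is selected. In one round this has probability at most $\gamma\sum_\theta a(\theta)\le2\gamma\sum_{l,z}p(l,z)$. The total is at most $2\gamma K/\sigma\le2\delta$.

Let $e$ count the inserted rounds and the segment ends of kinds b)–d). At most $2m/\sigma$ slow visits begin before $T$. The expected sum of $b$ over the steps of $\pi$ equals the expected number of promotions. Hence

$$Ee\le(6m+2K+2K/\gamma)/\sigma\le\delta R/2.$$

An operation of period $t$ is credited in a round $j$ with $j\ell\le t+e\ell$. Rounds with $j\ge R$ would earn zero, so omitting them is consistent with this bound. Blocks are assigned before their paths are drawn, so the listed block rewards fall short of the true expected rewards by at most $2\delta$ in total. Now apply (3.1) with $\Delta=e\ell$. □

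In the round problem, the controller may still make each step depend on the states of all small machines. We show next that this freedom is of little use.

The *outcome* of a round consists of the types drawn in parts 3) and 4). Let $\mathcal T$ be the tree of outcome sequences of length less than $R$. It has at most $A$ nodes.

A *plan* assigns two objects to each node $v$. The first is a *command*, that is, a held set and a block assignment obeying rules 1) and 3). The second is a vector $y_v$ that specifies $L$, the reward from small machines, and the numbers $a(\theta)$. A plan determines the probability $p(v)$ of reaching each node, and hence an expected reward $F$. For fixed commands, $F$ is $A$-Lipschitz in $y=(y_v)$ on the bounded sets considered below. We use the $\ell_1$ norm for $y$.

Let $\mathcal O$ be the set of nodes at which $m'>0$. A *local rule* for a small machine decides, at each node of $\mathcal O$, whether to take another step. The decision may be randomized. It depends only on the node, the state of that machine, and whether the machine has already been stepped in the round.

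Let $\mathcal Y(\mathcal O)$ be the set of arrays $y$ obtained by choosing a local rule for each small machine and taking $y_v$ to be the expected totals at $v$ when the branch leading to $v$ is followed. Section III-C describes this set as a polytope. A plan is *admissible* if $y\in\mathcal Y(\mathcal O)$ and (3.3) holds at every node with $\alpha$ added to both right-hand sides.

*Lemma 3.4:* Some admissible plan has $F\ge\Gamma^*-A\alpha$.

*Proof:* Take any strategy for the round problem. Let $\omega$ consist of the $Q$-paths of all small machines and the private randomization of the strategy. After an outcome of probability zero, let the strategy keep its held set and do nothing else.

For fixed $\omega$, the strategy defines commands and an array $y(\omega)$ on the whole tree. This plan satisfies (3.3), and its value $F(\omega)$ is the conditional expected reward given $\omega$. We show that $y(\omega)$ is usually close to $\mathcal Y(\mathcal O(\omega))$.

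At a node $v$ of depth $j$, a step from $x$ adds the vector

$$f_v(x)=\big(1/T,\ \rho(x,j\ell),\ (B(x,\theta))_\theta\big).$$

The first step of machine $i$ also adds $d_i=(D_i/T,0,0)$. By (3.2),

$$\|f_v\|\le2c+b\le(2/\sigma)(s-Qs).\tag{3.4}$$

In particular, $E\|y(\omega)\|\le A$, and all points of $\mathcal Y(\mathcal O)$ have norm at most $A$.

Fix a set $\mathcal O$ and a price array $\lambda=(\lambda_v)$ with entries in $[-1,1]$. Working from the leaves to the root, define the following functions on the states of machine $i$. Let $\Psi_v$ be the sum of $\psi_w$ over the children $w$ of $v$. For $v\notin\mathcal O$, put $\psi_v=\Psi_v$. For $v\in\mathcal O$, put

$$\chi_v=\max\{\Psi_v,\ \lambda_v\cdot f_v+Q\chi_v\},\qquad \psi_v=\max\{\Psi_v,\ \lambda_v\cdot(d_i+f_v)+Q\chi_v\}.\tag{3.5}$$

These are optimal stopping equations for a transient chain, so their values are attained by local rules. Hence

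$$\sum_i\psi_{\rm root}(X_i(0))\le\max_{y\in\mathcal Y(\mathcal O)}\lambda\cdot y,$$

and (3.4) gives $0\le\chi_v\le A(s+D_i/T)$.

Suppose that $\mathcal O(\omega)=\mathcal O$. If machine $i$ passes through $x_0,\dots,x_n$ at node $v$ and contributes $y_{iv}$, then (3.5) gives

$$\lambda_v\cdot y_{iv}+\Psi_v(x_n)-\psi_v(x_0)\le\sum_{l<n}[\chi_v(x_{l+1})-Q\chi_v(x_l)].$$

Every child of $v$ finds the machine in state $x_n$. Summing over machines and nodes therefore telescopes to

$$\lambda\cdot y(\omega)-\max_{y\in\mathcal Y(\mathcal O)}\lambda\cdot y\le\sum_{v\in\mathcal O}S_v,\tag{3.6}$$

where $S_v$ is the sum of the bracketed terms over all steps taken at $v$.

The sum $S_v$ is defined for every $\omega$. With the outcomes leading to $v$ held fixed, the strategy chooses each step before seeing its result. Thus $S_v$ is a sum of martingale differences. Its second moment is at most the expected sum of the one-step conditional variances of $\chi_v$ along all the $Q$-paths.

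If $0\le U\le\bar U$ and $QU\le U$, then

$$Q(U^2)-(QU)^2\le Q(U^2)-U^2+2\bar U(U-QU).$$

The conditional variances of $U$ along a path from $x$ therefore have expected sum at most $2\bar UU(x)$. By (3.4) and (3.5), this applies to both $2s/\sigma$ and $\chi_v+2s/\sigma$, with $\bar U\le A\sigma'$. Taking their difference and using B1), we obtain

$$ES_v^2\le A\sigma'.\tag{3.7}$$

Let $d(\omega)$ be the distance from $y(\omega)$ to the convex set $\mathcal Y(\mathcal O(\omega))$. It equals the maximum over $\lambda$ of the left-hand side of (3.6). Restricting $\lambda$ to a grid of mesh $\zeta$ changes the expectation of this maximum by at most $A\zeta$. Choose $\zeta$ so that this is at most $\alpha^2/2$. There are boundedly many grid points and sets $\mathcal O$, so (3.7) gives $Ed\le\alpha^2$ when $\sigma'$ is sufficiently small.

When $d(\omega)\le\alpha$, replacing $y(\omega)$ by its nearest point gives an admissible plan of value at least $F(\omega)-A\alpha$. The complementary event has probability at most $\alpha$. Since $F(\omega)\le A+d(\omega)$, it contributes at most $A\alpha$ to $EF(\omega)$. The lemma follows. □

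The order in which the parameters are chosen is what makes this argument work. The size of the tree is determined by $\sigma$, whereas the fluctuations of the small machines are governed by $\sigma'$. The gap allows the fluctuations to be made negligible at all nodes simultaneously.

### C. Computational Considerations

For a node $v$ and a state $x$ of a small machine, introduce three variables. Let $o_v(x)$ be the probability of starting the round in $x$, let $e_v(x)$ be the probability of taking the first step from $x$, and let $n_v(x)$ be the expected number of steps from $x$. As row vectors, they satisfy

$$0\le e_v\le o_v,\qquad 0\le n_v-e_v\le n_vQ,\qquad o_w=o_v-n_v+n_vQ\tag{3.8}$$

for each child $w$ of $v$. The vector $o_{\rm root}$ is given by the initial states, and $n_v=0$ outside $\mathcal O$.

Conversely, a solution of (3.8) defines local rules: start with probability $e_v(x)/o_v(x)$, and continue with probability $(n_v-e_v)(x)/(n_vQ)(x)$. Since $Q$ is transient, these rules reproduce the solution. The array $y$ is linear in $(e,n)$. Thus $\mathcal Y(\mathcal O)$ is a polytope with a description of polynomial size.

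*Lemma 3.5:* An admissible plan with $F\ge V^*-O(K\sqrt\delta)$, together with its local rules, can be found in time polynomial in the input length and $\log T$.

*Proof:* The function $\varphi$ of Lemma 3.1 is found by linear programming. The sizes and the quantities in Lemma 3.2 are found by solving linear equations.

The rewards $\rho(x,j\ell)$ and the entries of the types involve powers of substochastic matrices, and sums of such powers with linear or geometric weights. Repeated squaring computes them with exponentially small error. This suffices for the types. For the small machines, use nonnegative lower approximations of $\rho$ within $\delta c/K$. These change the value of a plan by at most $\delta$.

There are at most $A$ choices of commands. For each choice, cover the bounded range of $y$ by a fixed number of balls of radius $\alpha$. For each ball, use (3.8) to look for an admissible array in it. Keep the best plan found. By the Lipschitz property its value is within $A\alpha+O(\delta)$ of the best admissible value. Lemmas 3.3 and 3.4 complete the proof. □

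*Lemma 3.6:* An admissible plan of value $F$, with its local rules, yields a polynomial-time policy for the $K$-bounded problem with expected reward at least $(1-O(\delta))F-O(K\sqrt\delta)$.

*Proof:* At node $v$, the policy stations servers at the held machines, and these servers perform the setups and blocks prescribed. Every round is made to last at least $\ell$ periods, so a ready machine has completed its setup. If $m'=0$, there is no other work, since $v\notin\mathcal O$ and $\alpha<u/T$.

Otherwise, the blocks of the other large machines are placed on the $m'$ remaining servers by the wrap-around rule [22]. The servers are filled one after another up to length $\ell'=\lceil(1+3\delta)\ell\rceil$. No machine needs more than $\ell'$ periods, so the two pieces of a split machine do not overlap.

As servers finish their pieces, they visit the small machines whose rules call for a step. Each visit lasts until the rule stops or the machine is cleared or promoted. Setups for the at most $k+m$ pieces, and extra operations within steps, are accommodated by making the other servers wait.

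At the end of the round the policy moves to the child of $v$ given by the observed types and promotion. It stops if the round contained two promotions or if there are more than $k$ large machines.

For the analysis, let $\omega$ consist of the $Q$-paths and the randomization of the local rules. Given $\omega$, each step from $x$ is independently a promotion at $z$ with probability $B(x,z)$, and otherwise follows the $Q$-path.

Let $y_i(\omega)$ be the array that machine $i$ would contribute if it were never promoted. These arrays are independent, and their means add up to $y$. By (3.4) and the second-moment calculation preceding (3.1),

$$\sum_iE\|y_i(\omega)\|^2\le A\sigma'.$$

Thus, with probability at least $1-\alpha$,

$$\Big\|\sum_iy_i(\omega)-y\Big\|\le\alpha,\qquad\max_i\|y_i(\omega)\|\le\alpha.\tag{3.9}$$

Fix such an $\omega$. At the start of a round at most $k$ small machines have been promoted. The totals of the others are therefore within $(k+1)\alpha$ of $y_v$, and their sum of $b$ is at most $2\gamma$. With $a(\theta)$ as in the plan, the probability of no promotion is at least $1-\sum_\theta a(\theta)-\alpha$. The probability of exactly one promotion, of type $\theta$, is at least $(1-2\gamma)a(\theta)-(k+1)\alpha$.

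Each transition between types has at least its listed probability. Since a branch contains at most $k$ promotions, node $v$ is reached with probability at least $(1-2\gamma)^kp(v)-A\alpha$.

For the moment, credit every operation of round $j$ at time $j\ell$. Blocks then earn at least their listed rewards in expectation. The small machines earn at least $1-2\gamma$ times their planned reward, less $(k+1)\alpha$. Since $k\gamma=\delta$, the expected credited reward on the event (3.9) is at least $(1-O(\delta))F-A\alpha$.

It remains to bound the delays on that event. When a visit to a small machine starts, all $m'$ servers have been busy since the start of the round, apart from waiting. By (3.3) and (3.9), and again apart from waiting, the visit ends by

$$(1+2\delta)\ell+3\alpha T\le\ell'.$$

The setups of the pieces add at most $(k+m)\sigma'T\le\delta\ell$. As $\ell\ge1/\delta$, a round lasts at most $(1+5\delta)\ell$ periods plus its extra operations. The extra operations have expected total number at most $\delta T$. Also $\ell\le\delta T$ and $R\ell\le2T$. Every operation therefore takes place at most $\Delta$ periods after its credited time, where $E\Delta=O(\delta T)$. Apply (3.1). □

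These lemmas give the result of this section.

*Theorem 3.1:* For every fixed $m$ and $\eta>0$, the finite-horizon problem has an $\eta$-solver.

*Proof:* Apply Lemma 3.1, and choose $\delta$ so small that the errors of Lemmas 3.5 and 3.6 add up to at most $\eta$. This is possible because $V^*\le K$. If $T\ge RM$, those lemmas give a policy with total error at most $3\eta$.

If $T<RM$, the horizon is bounded in terms of $m$ and $\eta$, because $\sigma$ takes one of finitely many fixed values. The decision tree of the original finite-horizon problem then has polynomial size, and backward induction solves it exactly. Finally, replace $\eta$ by $\eta/3$. □

## IV. The Approximation Scheme and Its Consequences

*Theorem 4.1:* For every fixed $\varepsilon>0$ there is a polynomial-time policy $\hat\pi$ with the following property. For all machines satisfying A1) and A2), all delays $D_i$, every number of servers, and every $0<\beta\le1$,

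$$J(\hat\pi)\le(1+\varepsilon)J^*.$$

*Proof:* Theorem 3.1 and Lemma 2.3 give an $\eta$-solver for every $\eta$, with $m$ part of the input. Apply Lemma 2.2 with $q=\max\{3,\lceil29/\varepsilon\rceil\}$. □

### A. Discounted Rewards

Let $\beta<1$, let $\mathcal R(\pi)$ be the expected discounted reward of $\pi$, and let $\mathcal R^*$ be its maximum. Let $H=\sum_ih(X_i(0))$ be the total expected undiscounted reward. By (2.2),

$$(1-\beta)J(\pi)=H-\beta\mathcal R(\pi).$$

The two criteria thus have the same optimal policies, and Theorem 4.1 gives

$$\mathcal R(\hat\pi)\ge\mathcal R^*-\varepsilon\,(H/\beta-\mathcal R^*).\tag{4.1}$$

The error is an arbitrarily small fraction of what the optimal policy itself loses to discounting. In particular, (4.1) is an approximation scheme for the reward on every class of instances in which $\beta\mathcal R^*/H$ is bounded away from zero.

### B. Parallel Queues with Setup Times

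Let each machine be a queue whose jobs are served in a prescribed order, with preemption allowed, and let $h$ be the total weight of its unfinished jobs. Service times may have any finite-state Markov description, and they may be dependent within a queue. For $\beta=1$, the criterion is expected total weighted completion time. Theorem 4.1 therefore covers multiserver versions of the setup time problem of [4], without requiring the jobs in a queue to be statistically identical.

### C. Dependence on the Accuracy

The running time cannot be polynomial in $1/\varepsilon$ as well, unless $\mathrm{NP}=\mathrm{RP}$. Take $\beta=1$, no delays, and one deterministic job per machine. Preemption is then of no benefit [22], and minimizing total weighted completion time is strongly NP-hard [23, Problem SS13]. On instances with polynomially bounded integer data, a policy with $\varepsilon<1/(2J^*)$ would produce an optimal schedule with probability at least $1/2$.

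## V. Conclusions

Several servers and switching delays each destroy the optimality of the index rule. We have shown that, even when both are present, the optimal holding cost of a Markovian bandit can be approached to any fixed accuracy in polynomial time. A weaker form of Gittins' decomposition survives. On each time scale and in each team of servers, a bounded number of machines are controlled jointly, while every other machine follows its own stopping rules on a common scenario tree of bounded size.

The result has three limitations. The dependence on $\varepsilon$ arises from iterating the function $f$ and is far too large for direct use. Monetary switching costs are not covered, because the restarts in Lemma 2.2 would incur them repeatedly. Finally, (4.1) gives no relative guarantee on the reward when only a vanishing fraction of the total reward can be collected. Whether approximation schemes exist in the last two settings remains open.
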